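# MOLLIFIER SUBGRADIENTS IN TWO OR MORE VARIABLES DETERMINE A COMPACTLY SUPPORTED MOLLIFIER UP TO HOMOTHETY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex hull of the mollifier subgradients of a locally Lipschitz function is the Clarke generalized gradient, whichever mollifier is used. We ask whether, before the convex hull is taken, one mollifier can dominate another. For dilations of bounded, compactly supported densities on $\mathbb R^n$, $n\ge2$, we prove that it cannot. If the subgradient set of one density is contained in that of another for every piecewise linear function, then the densities differ only by a translation and a dilation. For any other pair, there is a piecewise linear function whose averages by the first density have local minimizers converging to the origin, while its averages by the second have gradients bounded away from zero. For $n\ge3$, these two behaviors can be assigned arbitrarily to any finite list of pairwise nonhomothetic mollifiers. Finally, we separate the Steklov mollifier from the disc, in both directions, by explicit functions with six linear pieces.

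**MSC(2020):** Primary: 49J52; Secondary: 90C26, 44A12.

**Keywords:** Mollifier subgradient, Clarke generalized gradient, Steklov function, piecewise linear function, spurious local minimizer.

## 1. Introduction

Algorithms that smooth a Lipschitz function $f$ by a mollifier $\psi$ use the resulting gradients in two ways. The first collects several nearby gradients and works with their convex hull, as in the method of Mahdavi-Amiri and Yousefpour [11]. The second drives a single averaged gradient to zero while the smoothing parameter decreases [3, 12, 13]. A limit point obtained in the second way satisfies $0\in\partial_\psi f(x)$, where $\partial_\psi f$ is the mollifier subgradient set of Ermoliev, Norkin and Wets [6]. This set need not be convex.

In [11], mollifier subgradients are used to cover as much of the Clarke generalized gradient $\partial f(x)$ as possible. The authors report that the averaged functions are sensitive to the density, and they choose the Steklov density on experimental grounds. This suggests a question: *does some mollifier always cover more of $\partial f(x)$ than another?* If so, the larger set would supply more subgradients, and the smaller would give a sharper optimality condition.

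The known general results do not distinguish between mollifiers. The convex hull of $\partial_\psi f(x)$ is always $\partial f(x)$ [6], and for convex $f$ the hull can be omitted [14, Theorem 9.67]. Further results on the consistency of smoothed gradients, and on its limits, are given in [1, 4, 10]. It is also known that smoothing can create critical points in two variables, even with the Gaussian kernel [5]. We know of no earlier criterion for an inclusion between the subgradient sets of two mollifiers.

Here, a mollifier is a bounded density with compact support, used through its dilations. Two mollifiers are homothetic if they differ by a translation and a positive dilation. We prove two main results.

- For $n\ge2$, the inclusion $\partial_\psi f\subseteq\partial_\phi f$ holds for all locally Lipschitz $f$ if and only if $\psi$ and $\phi$ are homothetic. Otherwise it fails for a piecewise linear function, for which $\psi$ creates spurious local minimizers at every scale and $\phi$ creates no stationary point at any scale.
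- For $n\ge3$, take finitely many pairwise nonhomothetic mollifiers and select any subset of them. There is a piecewise linear function for which the selected mollifiers create such minimizers and the others create no stationary point. One Gaussian kernel may be added to the list.

The first result is false for $n=1$, where $\partial_\psi f(x)$ is an interval and hence equals $\partial f(x)$.

Our functions are steep valleys. Each mollifier settles at its own position across the valley. The slope of the smoothed floor then depends on the distribution of directions in which the mass of the mollifier is seen from that position. We call this distribution a view. The positions are quantiles in the sense of Koenker and Bassett [8], or their geometric analogues [2, 9]. Views are a form of divergent beam data, for which uniqueness theorems with known sources are classical [7], and our analytic continuation step is of that kind. Here the sources are unknown and must be recovered as well.

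In Section 2, we review averaged functions and introduce views. In Section 3, we recover a planar mollifier from its views. In Section 4, we construct the valleys and prove the main results. Section 5 gives explicit examples, and Section 6 concludes.

**1.1. Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathbb S^d$ for the unit sphere of $\mathbb R^{d+1}$, and $\mu(Q)$ for $\int Q\,d\mu$. Measures carry the weak topology. A function is *conic* if it is Lipschitz and positively homogeneous of degree one. It is *smooth conic* if it is also $C^\infty$ off the origin. A *gauge* is a convex, smooth conic function that is positive off the origin. A *piecewise linear* function is a continuous function that is linear on each of finitely many polyhedral cones covering the space.

## 2. Averaged Functions and Views

**2.1. Mollifier subgradient.** We first fix the class of densities.

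**Definition 2.1.** A *kernel* is a probability density $\psi$ on $\mathbb R^n$ with finite first moment. We write $Z$ or $Z_\psi$ for a random vector with this density. A *mollifier* is a bounded kernel with compact support, and $K_\psi$ is the convex hull of the support of $\psi\,dz$. Kernels $\psi$ and $\phi$ are *homothetic* if $Z_\phi$ has the law of $\lambda Z_\psi+c$, for some $\lambda>0$ and $c\in\mathbb R^n$.

For a Lipschitz function $f$, the averaged functions are
$$f^\psi_\nu(y)=\mathbb E f(y-\nu Z),\quad \nu>0,\qquad f^\psi=f^\psi_1 .$$
They are continuously differentiable, with $\nabla f_\nu^\psi(y)=\mathbb E\nabla f(y-\nu Z)$. If $\psi$ is a mollifier, it is enough that $f$ be locally Lipschitz. The Steklov mollifier is the uniform density on $[-\frac12,\frac12]^n$.

**Definition 2.2.** The set $\partial_\psi f(x)$ consists of all limits of $\nabla f^\psi_{\nu_k}(x_k)$ with $x_k\to x$ and $\nu_k\downarrow0$.

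As in the sets $W(x,\nu,\lambda)$ of [11], all small values of $\nu$ are allowed. The definition in [6] fixes one sequence $\nu_k$. By (2.1) below, this makes no difference for conic functions at the origin.

**Theorem 2.3.** [6] *If $\psi$ is a mollifier and $f$ is locally Lipschitz, then $\operatorname{co}\partial_\psi f(x)=\partial f(x)$.*

**2.2. Conic functions.** For conic $f$, we have
$$f^\psi_\nu(y)=\nu f^\psi(y/\nu),\qquad \partial_\psi f(0)=\operatorname{cl}\nabla f^\psi(\mathbb R^n).\tag{2.1}$$

**Definition 2.4.** Let $f$ be conic. The kernel $\psi$ *traps* $f$ if $\min_Df^\psi<\min_{\partial D}f^\psi$ for some compact set $D$. It *clears* $f$ if $\inf_{\mathbb R^n}|\nabla f^\psi|>0$.

If $\psi$ traps $f$, then $f^\psi$ has a local minimizer $y^*$. Thus $\nu y^*$ is a local minimizer of $f^\psi_\nu$ for every $\nu$, and $0\in\partial_\psi f(0)$. If $\psi$ clears $f$, then $|\nabla f^\psi_\nu|$ is bounded away from zero uniformly in $\nu$, and $0\notin\partial_\psi f(0)$.

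Averaging does not increase Lipschitz constants. Hence, both properties persist when a conic function with a small Lipschitz constant is added to $f$. They also respect changes of variables: if $A$ is invertible and $A\psi$ is the density of $AZ_\psi$, then
$$(f\circ A)^\psi=f^{A\psi}\circ A.\tag{2.2}$$

**Definition 2.5.** The *view* of $\psi$ from $y$ is the law $\mu^\psi_y$ of $(y-Z)/|y-Z|$.

A view does not change when the same homothety is applied to $Z$ and $y$. For continuous $Q$, the function $y\mapsto\mu^\psi_y(Q)$ is uniformly continuous, since it is the convolution of a bounded function with $\psi$. If $|y|\to\infty$ and $y/|y|\to e$, then $\mu_y^\psi\to\delta_e$. For smooth conic $h$, the gradient is homogeneous of degree zero, and so
$$\nabla h^\psi(y)=\mu^\psi_y(\nabla h).\tag{2.3}$$
The next proposition shows that one component of $\nabla h$ can be chosen almost freely.

**Proposition 2.6.** *Let $d\ge1$ and $e\in\mathbb S^d$. The restrictions to $\mathbb S^d$ of the directional derivatives $D_eh$, with $h$ smooth conic, are dense in $C(\mathbb S^d)$.*

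*Proof.* Use coordinates $(x',t)$ with $e=(0,1)$. It suffices to approximate a smooth $Q$ that equals a constant $c_+$ near $e$ and a constant $c_-$ near $-e$. Extend $Q$ homogeneously of degree zero and put
$$h_0(x',t)=\int_0^tQ(x',s)\,ds,\qquad x'\ne0 .$$
For some $T$, we have $h_0=c_\pm t+k_\pm(x')$ when $\pm t\ge T|x'|$, where $k_\pm$ are smooth conic on $\mathbb R^d$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ near $+\infty$, with $|\chi'|\le\delta$. Set
$$h=h_0-k_+(x')\chi(t/|x'|)-k_-(x')\chi(-t/|x'|).$$
Then $h=c_\pm t$ near $\pm e$, so $h$ extends to a smooth conic function. Moreover, $|D_eh-Q|\le\delta\max_{|x'|=1}(|k_+|+|k_-|)$, and $\delta$ is arbitrary. □

## 3. Recovery of a Planar Mollifier from Its Views

In this section, all kernels are on $\mathbb R^2$. In polar coordinates, a smooth conic function has the form $\gamma=rG(\theta)$, and
$$\nabla^2\gamma=\frac{G+G''}{r}\,\omega\omega^T,\qquad \omega=(-\sin\theta,\cos\theta)^T.\tag{3.1}$$
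Suppose that $G+G''>0$. Then $\gamma$ is strictly convex on every line that misses the origin. Consequently, $\gamma^\psi$ is strictly convex for every kernel $\psi$.

We first show that views determine a mollifier even when the viewpoints are not given.

**Proposition 3.1.** *Let $\psi,\phi$ be mollifiers, and let $U\subseteq\mathbb R^2\setminus K_\psi$ be nonempty and open. Suppose that for each $a\in U$ there is $b(a)\notin K_\phi$ with $\mu^\psi_a=\mu^\phi_{b(a)}$. Then $\psi$ and $\phi$ are homothetic.*

*Proof.* By (2.3), every smooth conic $\gamma$ satisfies
$$\nabla\gamma^\psi(a)=\nabla\gamma^\phi(b(a)),\qquad a\in U.\tag{3.2}$$
The functions $\gamma^\psi$ and $\gamma^\phi$ are smooth off $K_\psi$ and $K_\phi$, respectively. For $\gamma=|\cdot|$, their Hessians there are positive definite by (3.1). In that case, strict convexity shows that $\nabla\gamma^\phi$ is a diffeomorphism of $\mathbb R^2\setminus K_\phi$ onto an open set. Hence, $b$ is smooth. Differentiating (3.2), now for arbitrary $\gamma$, gives
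$$\nabla^2\gamma^\psi(a)=\nabla^2\gamma^\phi(b(a))\,Db(a).\tag{3.3}$$

For fixed $b\notin K_\phi$, the matrices $\nabla^2\gamma^\phi(b)$ fill the space of symmetric matrices. Indeed, let a symmetric matrix $M$ be orthogonal to all of them. The directions of $b-K_\phi$ lie in an arc shorter than $\pi$, so we can choose $G$ with $G+G''=\omega^TM\omega$ on that arc. By (3.1),
$$\mathbb E\big[(\omega^TM\omega)^2/r\big]=0,$$
where $r$ and $\omega$ are evaluated at $b-Z_\phi$. Thus, $\omega^TM\omega$ vanishes for infinitely many directions, and $M=0$.

By (3.3), $M\,Db(a)$ is therefore symmetric for every symmetric $M$. Taking $M=I$ shows that $Db(a)$ is symmetric. It then commutes with every symmetric matrix, so $Db(a)=\lambda(a)I$. The choice $\gamma=|\cdot|$ gives $\lambda(a)>0$. Also,
$$\partial_2\lambda=\partial_1\partial_2b_1=0,\qquad \partial_1\lambda=\partial_2\partial_1b_2=0 .$$
Hence, $b$ is a homothety on a disc contained in $U$. Replacing $\phi$ by a homothetic mollifier, we may assume that $b(a)=a$ on this disc.

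The common view from such a point $a$ is supported in an open half circle. Therefore, $a$ lies outside $K=\operatorname{co}(K_\psi\cup K_\phi)$. For every polynomial $P$, the function $y\mapsto\mu^\psi_y(P)-\mu^\phi_y(P)$ is real analytic on the connected set $\mathbb R^2\setminus K$, and it vanishes on the disc. Thus, the two views agree from every point outside $K$. Every line contains such a point, so $\psi$ and $\phi$ give equal mass to every half plane. By the Cramér–Wold theorem, $\psi=\phi$ almost everywhere. □

We now choose the viewpoints by minimizing a single gauge.

**Proposition 3.2.** *Let $\psi_1,\dots,\psi_k$ be pairwise nonhomothetic mollifiers. There is a gauge $g=rG(\theta)$, with $G+G''>0$, having the following property. If $a_i$ is the minimizer of $g^{\psi_i}$, then the views $\mu_i=\mu^{\psi_i}_{a_i}$ are linearly independent and supported in $\{x_1>0\}$.*

*Proof.* Consider the gauges with $G+G''>0$, in the $C^2$ topology of $G$. Each $g^{\psi_i}$ is strictly convex and coercive, so its minimizer $a_i(g)$ is unique and depends continuously on $g$. Let $\mathcal G$ be the open set of these gauges for which
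$$a_i(g)-K_{\psi_i}\subset\{x_1>0\},\qquad i=1,\dots,k .$$
This set is nonempty. For $g=|x|-sx_1$ with $0<s<1$, the minimizer $a$ satisfies $\mathbb E[(a-Z)/|a-Z|]=(s,0)$. The left side is continuous in $a$, has norm less than one, and equals $a/|a|+o(1)$ at infinity. As $s\uparrow1$, we obtain $|a|\to\infty$ and $a/|a|\to(1,0)$.

For $g\in\mathcal G$, let $\sigma_i(g)$ be the largest slope $x_2/x_1$ on the support of $\mu_i$. This is a continuous function of $a_i(g)$, strictly increasing in its second coordinate. We claim that, for $i\ne j$, the closed subset $\{\sigma_i=\sigma_j\}$ of $\mathcal G$ has empty interior.

Suppose that it contains a nonempty open set $O$, and fix $g\in O$. We first show that $\mu_i=\mu_j$. Otherwise, the linear map
$$\gamma\mapsto\big(\mu_i(\nabla\gamma),\ \mu_j(\nabla\gamma)\big)$$
from smooth conic functions to $\mathbb R^4$ is onto. To see this, let $(u,w)$ be orthogonal to its range. Linear functions $\gamma$ give $w=-u$. Then $\mu_i-\mu_j$ annihilates every $D_u\gamma$, and Proposition 2.6 forces $u=0$.

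Choose a four dimensional space on which this map is bijective. Put $b=a_j+(0,\delta)$. For small $\delta>0$, the linear system
$$\nabla(g+\gamma)^{\psi_i}(a_i)=0,\qquad\nabla(g+\gamma)^{\psi_j}(b)=0$$
has a solution $\gamma$ in that space, and $\gamma\to0$ as $\delta\to0$. Thus, $g+\gamma\in O$ for small $\delta$, and its two minimizers are $a_i$ and $b$. This leaves $\sigma_i$ unchanged and increases $\sigma_j$, which is a contradiction.

Hence, $\mu_i=\mu_j$ throughout $O$. For every $a$ near $a_i(g)$, the gauge $x\mapsto g(x)-\nabla g^{\psi_i}(a)^Tx$ belongs to $O$ and has $a$ as its $i$th minimizer. Proposition 3.1 now shows that $\psi_i$ and $\psi_j$ are homothetic. This contradiction proves the claim.

A finite union of nowhere dense sets cannot cover $\mathcal G$, so the numbers $\sigma_i(g)$ are distinct for some $g\in\mathcal G$. In a nontrivial linear combination of the corresponding views, take the term with the largest $\sigma_i$. It is the only term that charges a small neighborhood of that slope. Hence, the combination is nonzero. □

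## 4. Comparison of Mollifiers

**4.1. Constructing a valley.** We write points of $\mathbb R^{d+1}$ as $(x',t)$ and set $e=(0,1)$.

**Proposition 4.1.** *Let $\psi_1,\dots,\psi_k$ be kernels on $\mathbb R^{d+1}$, and let $g$ be a gauge on $\mathbb R^d$. Suppose that each function $g_i(y')=\mathbb Eg(y'-Z'_{\psi_i})$ has a unique minimizer $a_i$. Let $Q\in C(\mathbb S^d)$ satisfy $Q(\pm e)>0$, and put*
$$J_i(t)=\mu^{\psi_i}_{(a_i,t)}(Q).$$
*Then there is a piecewise linear $f$, with $f(-e)<0$, such that $\psi_i$ clears $f$ whenever $J_i>0$ on $\mathbb R$, and $\psi_i$ traps $f$ whenever $J_i$ takes a negative value.*

*Proof.* We have $J_i(t)\to Q(\pm e)$ as $t\to\pm\infty$. Thus, a positive $J_i$ has a positive infimum, and the sign conditions survive small uniform changes of $Q$. By Proposition 2.6, we may assume that $Q=D_eh$ with $h$ smooth conic. Put
$$f(x',t)=g(x')+\varepsilon h(x',t).$$
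Euler's identity gives $f(-e)=-\varepsilon Q(-e)<0$. By (2.3),
$$D_ef^{\psi_i}(y)=\varepsilon\mu^{\psi_i}_y(Q).\tag{4.1}$$

Suppose that $J_i>0$. By uniform continuity, there are $r,c>0$ such that $\mu_y^{\psi_i}(Q)\ge c$ on the tube $|y'-a_i|\le r$. There, $|\nabla f^{\psi_i}|\ge\varepsilon c$. Outside the tube, convexity gives
$$|\nabla g_i(y')|\ge\frac1r\Big(\min_{|z-a_i|=r}g_i(z)-g_i(a_i)\Big)>0 .$$
Since $\nabla h^{\psi_i}$ is bounded, $\psi_i$ clears $f$ for all small $\varepsilon$.

Suppose next that $J_i(t_0)<0$. The function $H(t)=h^{\psi_i}(a_i,t)$ has derivative $J_i$ and tends to $+\infty$ as $t\to+\infty$. Hence, there are $t_2>t_1>t_0$ with $H(t_1)<\min\{H(t_0),H(t_2)\}$. Choose $r>0$ such that $h^{\psi_i}>H(t_1)$ on both ends of the cylinder
$$D=\{|y'-a_i|\le r\}\times[t_0,t_2].$$
On these ends, $f^{\psi_i}>f^{\psi_i}(a_i,t_1)$ for every $\varepsilon>0$. On the lateral boundary, $g_i-g_i(a_i)$ has a positive minimum, so the same inequality holds for small $\varepsilon$. Thus, $\psi_i$ traps $f$.

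Fix one $\varepsilon$ that works for all $i$. It remains to make $f$ piecewise linear. Any smooth conic function can be interpolated on fine, shape regular triangulations of the boundary of a cube centered at the origin. The interpolation error and its tangential gradient tend uniformly to zero. After homogeneous extension, the error therefore has an arbitrarily small Lipschitz constant. Apply this separately to $g$ and $h$, and use the stability noted after Definition 2.4. □

**4.2. Three or more variables.** Here, any finite list of mollifiers can be treated at once.

**Theorem 4.2.** *Let $n\ge3$, let $\psi_1,\dots,\psi_k$ be pairwise nonhomothetic mollifiers on $\mathbb R^n$, and let $\psi_0$ be an everywhere positive kernel, such as a Gaussian. For every $S\subseteq\{0,1,\dots,k\}$, there is a piecewise linear $f$, having no local minimum at the origin, such that $\psi_i$ traps $f$ for $i\in S$ and clears $f$ for $i\notin S$.*

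*Proof.* We first choose coordinates. Let $\psi,\phi$ be nonhomothetic mollifiers, and let $m_l^\psi(v)$ be the $l$th central moment of $v^TZ_\psi$. Suppose that $u,v$ are linearly independent and that the two laws of $(u^TZ,v^TZ)$ are homothetic. Then
$$m_l^\phi(v)=\lambda(u)^l\,m_l^\psi(v)\ \text{ for all } l,\qquad\lambda(u)=\big(m_2^\phi(u)/m_2^\psi(u)\big)^{1/2}.\tag{4.2}$$
For fixed $u\neq0$, these are polynomial equations in $v$. They cannot all hold identically, because moments determine compactly supported measures. By Fubini's theorem, (4.2) holds only on a null set of pairs $(u,v)$. Using (2.2), we may therefore assume that the marginals of $\psi_1,\dots,\psi_k$ in the first two coordinates are pairwise nonhomothetic.

It suffices to treat $n=3$. Indeed, if $f$ works for the marginals in the first three coordinates, then $f+|x_4|+\dots+|x_n|$ works in $\mathbb R^n$. Its average is the average of $f$ plus a coercive function of the remaining variables, and this preserves both properties.

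Apply Proposition 3.2 to the planar marginals of $\psi_1,\dots,\psi_k$, obtaining $g$, $a_i$ and $\mu_i$. Define $a_0$ and $\mu_0$ in the same way from the planar marginal of $\psi_0$. The view $\mu_0$ has full support, whereas the others are supported in a half circle. Hence, $\mu_0,\dots,\mu_k$ are linearly independent, and there is $q\in C(\mathbb S^1)$ with
$$\mu_i(q)=-2\quad(i\in S),\qquad\mu_i(q)=0\quad(i\notin S).$$

For $N>1$, let $\chi_N(s)$ equal $1$ on $[0,N]$ and $0$ on $[N^2,\infty)$, and let it be affine in $\log s$ in between. Define
$$Q(x',t)=1+q(x'/|x'|)\,\chi_N(|t|/|x'|).$$
This extends continuously to $\mathbb S^2$, with value $1$ near $\pm e$.

Fix $i$, and let $R=|a_i-Z'|$, where $Z=(Z',Z_3)$ has density $\psi_i$. As a function of $\log\max\{1,s\}$, the cutoff $\chi_N$ has Lipschitz constant $1/\log N$. Therefore, for all $t$,
$$\big|\chi_N(|t-Z_3|/R)-\chi_N(|t|)\big|\le\min\Big\{1,\frac{|\log R|+\log(1+|Z_3|)}{\log N}\Big\}.$$
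By bounded convergence, as $N\to\infty$,
$$J_i(t)=1+\mu_i(q)\chi_N(|t|)+o(1)$$
uniformly in $t$. For large $N$, we have $J_i(0)<0$ for $i\in S$, and $J_i>0$ on $\mathbb R$ for $i\notin S$. Proposition 4.1 supplies $f$. Since $f$ is conic and takes a negative value, the origin is not a local minimizer. □

**4.3. Two variables.** In the plane, the cross section of a valley is a line, and Proposition 3.2 is not available. Instead, we move the floor of the valley toward a supporting line of the mollifier.

**Theorem 4.3.** *Let $\psi$ and $\phi$ be nonhomothetic mollifiers on $\mathbb R^2$. There is a piecewise linear $f$, having no local minimum at the origin, such that $\psi$ traps $f$ and $\phi$ clears $f$.*

*Proof.* Suppose that there is no such function. Fix any orthonormal coordinates, and put $e=(0,1)$ and $\mu^\phi_{(\beta,\pm\infty)}=\delta_{\pm e}$. Then $(\beta,t)\mapsto\mu^\phi_{(\beta,t)}$ is continuous on $\mathbb R\times[-\infty,\infty]$. The set
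$$\mathcal M_\beta=\Big\{\int\mu^\phi_{(\beta,t)}\,dm(t):\ m\text{ a probability measure on }[-\infty,\infty]\Big\}$$
is convex and compact.

For $0<\tau<1$, consider the gauge $g(s)=\max\{(1-\tau)s,-\tau s\}$. Its average has derivative $\mathbb P(Z_1<s)-\tau$. For all but countably many $\tau$, its averages by $\psi$ and $\phi$ have unique minimizers $\alpha_\tau$ and $\beta_\tau$. For these $\tau$, we must have
$$\mu^\psi_{(\alpha_\tau,t)}\in\mathcal M_{\beta_\tau},\qquad t\in\mathbb R.\tag{4.3}$$
Otherwise, the separation theorem gives $Q\in C(\mathbb S^1)$ whose integral is negative against the view on the left and positive against every member of $\mathcal M_{\beta_\tau}$. In particular, $Q(\pm e)>0$. Proposition 4.1 would then produce the excluded function.

As $\tau\downarrow0$, the quantiles $\alpha_\tau$ and $\beta_\tau$ tend to the minima of the first coordinate on $K_\psi$ and $K_\phi$. Passing to a convergent subsequence of the mixing measures in (4.3), we obtain the following statement.

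$(*)$ Let $\ell$ and $\ell'$ be supporting lines of $K_\psi$ and $K_\phi$ with the same outer normal. Every view of $\psi$ from a point of $\ell$ is a mixture of views of $\phi$ from points of $\ell'$, including its two points at infinity.

Now fix $a\notin K_\psi$. The set $a-K_\psi$ generates a closed convex cone $C$ with angle in $(0,\pi)$. Let $u,w$ be the unit vectors along its edges. The lines $a+\mathbb Ru$ and $a+\mathbb Rw$ support $K_\psi$. Let $b$ be the intersection of the two corresponding supporting lines of $K_\phi$. Writing
$$b-z=\xi(z)u+\eta(z)w,$$
we have $\min_{K_\phi}\xi=\min_{K_\phi}\eta=0$. In particular, $b-K_\phi\subseteq C$.

By $(*)$, we have $\mu^\psi_a=\int\mu^\phi_{b+su}\,dm(s)$ for some $m$. If $s<0$, then $\xi(Z_\phi)+s<0$ with positive probability, so $\mu^\phi_{b+su}$ charges the complement of $C$. The same is true for $s=-\infty$. Since $\mu_a^\psi$ is supported in $C$, the measure $m$ is carried by $[0,\infty]$.

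Adding a nonnegative multiple of $u$ to a vector of $C$ does not increase its angle with $u$. Hence,
$$\mu^\psi_a(F)\le\mu^\phi_b(F)$$
for every bounded nondecreasing function $F$ of that angle. Repeating the argument along $b+\mathbb Rw$ gives the reverse inequality, because the angles with $u$ and $w$ have a constant sum on $C$. Therefore,
$$\mu^\psi_a=\mu^\phi_b .$$

As $|a|\to\infty$, the angle of $C$ tends to zero. Since $b-K_\phi\subseteq C$ and $K_\phi$ contains a disc, we also have $|b|\to\infty$. Thus, $b\notin K_\phi$ whenever $|a|$ is large. By Proposition 3.1, the mollifiers are homothetic, which is a contradiction. □

**4.4. Inclusions between subgradient sets.** We can now answer the question of Section 1.

**Theorem 4.4.** *Let $n\ge2$, and let $\psi,\phi$ be mollifiers on $\mathbb R^n$. The following are equivalent.*

(a) *$\psi$ and $\phi$ are homothetic.*

(b) *$\partial_\psi f(x)=\partial_\phi f(x)$ for every locally Lipschitz $f$ and every $x$.*

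(c) *$\partial_\psi f(0)\subseteq\partial_\phi f(0)$ for every piecewise linear $f$.*

*If they fail, then $\partial_\psi f(0)\setminus\partial_\phi f(0)$ contains a ball for some piecewise linear $f$.*

*Proof.* If $Z_\phi$ has the law of $\lambda Z_\psi+c$, then $f^\phi_\nu(y)=f^\psi_{\lambda\nu}(y-\nu c)$. Thus, (a) implies (b), which implies (c).

If (a) fails, Theorem 4.2 or Theorem 4.3 gives a piecewise linear $f$ that is trapped by $\psi$ and cleared by $\phi$. The same holds for $f(x)-v^Tx$ whenever $|v|$ is small. Every such $v$ belongs to $\partial_\psi f(0)\setminus\partial_\phi f(0)$. □

In particular, for $n\ge2$ there is no mollifier for which the convex hull in Theorem 2.3 can always be omitted. The theorem also determines when the linear chain rule holds.

**Corollary 4.5.** *Let $n\ge2$, let $\psi$ be a mollifier, and let $A$ be invertible. The inclusion*
$$\partial_\psi(f\circ A)(0)\subseteq A^T\partial_\psi f(0)$$
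*holds for all piecewise linear $f$ if and only if $A\psi$ is homothetic to $\psi$. For the Steklov mollifier, this means that $A$ is a positive multiple of a signed permutation matrix.*

*Proof.* By (2.1) and (2.2), the left side equals $A^T\partial_{A\psi}f(0)$. Apply Theorem 4.4. The linear symmetries of a centered cube are the signed permutations. □

## 5. Explicit Examples

For $s,c>0$, consider the following function with six linear pieces, where med denotes the median:
$$f(x)=(s+1)|x_1|+cx_2-\operatorname{med}\{-s|x_1|,\ x_2,\ s|x_1|\}.$$
Let $\psi$ be uniform on a planar convex body that is symmetric in both coordinate axes, and put $p=\mathbb P(|Z_2|<s|Z_1|)$.

**Proposition 5.1.** *The mollifier $\psi$ clears $f$ if $c>p$, and traps $f$ if $c<p$.*

*Proof.* The function $f$ is even in $x_1$ and increases with $|x_1|$ at rate at least one. Hence,
$$f(y_1+w,t)-f(y_1-w,t)\ge2\min\{y_1,w\},\qquad y_1,w>0 .$$
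Integrate this over the horizontal chords of the body, with $w$ the half length of the chord. We find that $\partial_1f^\psi$ has the sign of $y_1$ and is bounded away from zero outside every strip $|y_1|<r$. On the axis,
$$\partial_2f^\psi(0,t)=c-\mathbb P(|t-Z_2|<s|Z_1|).$$
The vertical chords are centered, so this expression is smallest at $t=0$, where it equals $c-p$. It tends to $c$ as $t\to\infty$.

If $c>p$, uniform continuity bounds $\partial_2f^\psi$ away from zero on a strip around the axis, so $\psi$ clears $f$. If $c<p$, then $f^\psi(0,\cdot)$ first decreases from $t=0$ and later tends to $+\infty$. Also, $f^\psi(y_1,t)>f^\psi(0,t)$ for $y_1\neq0$. Thus, $D=[-1,1]\times[0,T]$ satisfies Definition 2.4 for large $T$. □

For the Steklov square, $p=s/2$ when $s\le1$ and $p=1-1/(2s)$ when $s\ge1$. For the disc, $p=\frac2\pi\arctan s$. For the square rotated by $45^\circ$, $p=s/(1+s)$. Table 1 shows two choices of parameters.

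**Table 1.** Behavior of three mollifiers on two functions.

| $(s,c)$ | Steklov square | Disc | Rotated square |
|---|---|---|---|
| $(1/2,\ 2/7)$ | $p=1/4$, clears | $p\approx0.295$, traps | $p=1/3$, traps |
| $(2,\ 5/7)$ | $p=3/4$, traps | $p\approx0.705$, clears | $p=2/3$, clears |

Both functions decrease linearly along the negative $x_2$ axis, so the local minimizers created by averaging are spurious. The first and last mollifiers show that rotating the coordinates can create or remove such minimizers for Steklov smoothing. The same local behavior occurs for $\max\{f(x),\|x\|_\infty-1\}$, which agrees with $f$ near the origin and has bounded level sets.

## 6. Conclusions

We showed that, in two or more variables, the subgradient sets of piecewise linear functions determine a bounded, compactly supported mollifier up to homothety. Consequently, no such mollifier gives an optimality condition that is uniformly sharper than that of another, and none covers uniformly more of the Clarke generalized gradient. In three or more variables, any pattern of trapping and clearing occurs for a finite list of pairwise nonhomothetic mollifiers together with one positive kernel. We have not settled whether every pattern occurs for three or more mollifiers in the plane, or for several kernels with unbounded support.
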